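# How Much Machinery Does Guess & Check Need? Elementary Proofs for Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Guess & Check (G&C) samples weights from a prior until they fit the training data. Alexander, Slutzky, Ran-Milo and Cohen showed that in matrix factorization, G&C does no better than the prior at large width, yet generalizes at large depth. Their proofs import two limit theorems for random networks and a concentration theorem for Lyapunov exponents. We prove both results from textbook probability. For width, one induction on one scalar gives both the limit for general priors and the $O(k^{-1/2})$ rate in the width $k$ for Gaussian priors. For depth, one moment of a ratio of chi variables suffices, and it improves the failure probability from $O(1/d)$ to $O(e^{-d/(8k)})$ in the depth $d$. The width theorem is recovered in full. The depth theorem is recovered with two corrections to the stated dependence of its constants, both of which we show to be necessary.

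## 1 Introduction

An overparameterized neural network can fit its training data in many ways, and *gradient descent* tends to find one that generalizes. To test whether the optimizer deserves the credit, one can replace it by *Guess & Check* (*G&C*), which returns a sample from a prior conditioned on fitting the data. The claim that such a sample typically generalizes is known as the *volume hypothesis* [8, 20].

Alexander et al. [1] examined this hypothesis in *matrix factorization*, proving that it fails for wide factorizations and holds for deep ones. Much of the difficulty in their proofs lies in imported results. The width theorem uses the Gaussian process limit of Hanin [12] for general priors, and the quantitative central limit theorem of Favaro et al. [10] for Gaussian priors. The depth theorem uses the deviation bounds of Hanin and Paouris [13]. We remove all three.

Our first contribution is a short proof of the width theorem. We assign each hidden layer a number, its *defect*, which measures how far the layer is from meeting the hypotheses of Lyapunov's central limit theorem. Given the preceding layers, the defect is controlled by the variance formula for an average of independent variables. Truncating the defect at one lets us ignore what the network does after an atypical layer. Consequently, no moments are propagated through the network, no correlations between neurons are estimated, and the limit and the rate come from the same induction.

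Our second contribution is a short proof of the depth theorem. We follow two columns of the product at a time. Each layer multiplies a measure of their misalignment by an independent ratio of chi variables, whose square root has mean below one. The rectangular end layers obey the same identity, and no singular values are needed.

### 1.1 Paper Organization

Section 2 discusses earlier proofs and the origin of the ideas we use. Section 3 fixes the setting, and Section 4 states the theorems. Sections 5 and 6 give limitations and conclusions. Appendices A and B contain the complete proofs. Appendix C, on which neither proof relies, justifies the corrections to the depth theorem.

## 2 Related Work

The volume hypothesis has been tested experimentally by Chiang et al. [8], Peleg and Hein [20], and Pakman et al. [19]. The theorems treated here are due to Alexander et al. [1], and we keep their final reductions. For width, this is the independence of orthogonal projections of a Gaussian matrix. For depth, it is the use of restricted isometry and rotational invariance to bound the numerator and denominator of the posterior. Both are proved again below.

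Gaussian limits of wide networks go back to Neal [16], and for deep networks to Lee et al. [14] and Matthews et al. [15]. Conditioning on the previous layer is standard in this literature. Later arguments fall into three groups.

*(i) Layerwise control of the empirical covariance for Gaussian weights* appears in Daniely et al. [9], Novak et al. [18], and Basteri and Trevisan [3]. Our induction descends from these works, as does the idea of working near the limiting covariance.

*(ii) Limits for general weights* were obtained by Hanin [12], who treats Gaussian weights first and then performs a Lindeberg exchange. The most direct proof we know, and the closest to ours, is that of Bassetti and De Palma [2]. They too apply Lyapunov's theorem conditionally and allow continuous activations of polynomial growth. They also propagate moments by Rosenthal's inequality, carry the joint convergence of any fixed number of neurons through the induction, and prove a law of large numbers for exchangeable arrays. Their result covers more architectures and priors than ours, but has no rate.

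*(iii) Rates* have been obtained by Stein's method [10, 6], by entropic inequalities combined with cumulant estimates [7], and by Lindeberg exchange [11].

Our simplification lies in the induction hypothesis. It dispenses with the three additional steps of [2] and yields the required rate without the tools of group (iii).

For products of Gaussian matrices, the chi variables produced by Gram–Schmidt orthogonalization underlie Newman's computation of the Lyapunov exponents [17]. Proving contraction of directions through a fractional moment is also classical; see the account of Le Page's work in [5]. We do not claim exponential alignment as a new phenomenon. We observe that a two-vector version of these ideas replaces the spectral analysis in [1].

## 3 Preliminaries

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $\langle\cdot,\cdot\rangle$ for the corresponding inner product, and $\mathbf e_i$ for standard basis vectors. A *standard Gaussian* matrix has independent $\mathcal N(0,1)$ entries. The symbol $\chi_\ell$ denotes the norm of a standard Gaussian vector in $\mathbb R^\ell$.

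### 3.2 Low Rank Matrix Sensing

Fix a ground truth $W^*\in\mathbb R^{m,m'}$ of rank $r$, where $1\le r<\min\{m,m'\}$, and measurement matrices $A_1,\dots,A_n\in\mathbb R^{m,m'}$, where $n<mm'$. Put $\mathcal A(X)=(\langle A_i,X\rangle)_{i=1}^n$, and let $\mathcal B$ be an orthonormal basis of $\ker\mathcal A$. The training and generalization losses are

$$
\mathcal L_{\rm train}(W)=\frac1n\|\mathcal A(W-W^*)\|^2,\qquad
\mathcal L_{\rm gen}(W)=\frac1{|\mathcal B|}\sum_{B\in\mathcal B}\langle B,W-W^*\rangle^2 .
$$

**Definition 1.** The measurements have the *restricted isometry property* (*RIP*) of order two with constant $\delta\in(0,1)$ if $(1-\delta)\|X\|^2\le\|\mathcal A(X)\|^2\le(1+\delta)\|X\|^2$ whenever $\operatorname{rank}X\le2$.

### 3.3 Matrix Factorization

A factorization of depth $d\ge2$ and width $k\ge\min\{m,m'\}$ has weights $W_1\in\mathbb R^{k,m'}$, $W_2,\dots,W_{d-1}\in\mathbb R^{k,k}$ and $W_d\in\mathbb R^{m,k}$. With an activation $\sigma$ acting entrywise, it represents the matrix $W$ given by

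$$
Z_1=W_1,\qquad Z_{j+1}=W_{j+1}\,\sigma(Z_j),\qquad W=Z_d .
$$

### 3.4 Guess & Check

Given a prior $\mathcal P$ on the weights and a threshold $\epsilon_{\rm train}>0$, the output of G&C has law $\mathcal P(\,\cdot\mid\mathcal L_{\rm train}(W)<\epsilon_{\rm train})$. Statements about this *posterior* presuppose that the conditioning event has positive probability.

## 4 Theoretical Analysis

### 4.1 Distributions Over Weight Settings

We use the priors of [1].

**Definition 2.** A distribution $\mathcal Q$ on $\mathbb R$ is *regular* if it is symmetric, has finite moments of all orders, and has $0$ in its support.

**Definition 3.** Under the prior *generated by* $\mathcal Q$, all weights are independent, and each entry of $W_j$ is a sample from $\mathcal Q$ divided by the square root of the number of columns of $W_j$. The prior generated *with normalization* further divides each $W_j$ by $\|W_d\cdots W_1\|^{1/d}$.

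### 4.2 Increasing Width: One Induction

The following is Theorem 1 of [1] under a weaker hypothesis on $\sigma$. The activations allowed there are continuous and piecewise $C^1$ with a polynomially bounded derivative, so they are themselves polynomially bounded.

**Theorem 1.** *Let $\sigma$ be continuous, odd, non-constant and polynomially bounded. Let $\mathcal P$ be generated by a regular distribution $\mathcal Q$. Fix the depth $d$ and $\epsilon_{\rm train},\epsilon_{\rm gen}>0$. Then*

$$
\Big|\,\mathcal P\big(\mathcal L_{\rm gen}(W)<\epsilon_{\rm gen}\,\big|\,\mathcal L_{\rm train}(W)<\epsilon_{\rm train}\big)-\mathcal P\big(\mathcal L_{\rm gen}(W)<\epsilon_{\rm gen}\big)\Big|\xrightarrow[k\to\infty]{}0 .
$$

*If $\mathcal Q$ is a centered Gaussian, the left side is at most $C/\sqrt k$ for all $k$, with $C$ independent of $k$.*

*Proof sketch (full proof in Appendix A).* If a layer has small defect, the rows it feeds to the next layer are conditionally independent and nearly isotropic Gaussian. Since $\sigma$ is odd, their activations have nearly scalar covariance, so the next defect is small too. Hence $W$ is nearly an isotropic Gaussian matrix, for which the two losses are independent. With Gaussian weights, the error passed on by a layer is at most linear in its defect, which gives the rate. ∎

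### 4.3 Increasing Depth: One Moment

**Theorem 2.** *Let $W^*$ have rank one and norm one, let $\sigma$ be the identity, and let the measurements have the RIP of order two with constant $\delta$. Let $\mathcal P$ be generated with normalization by $\mathcal N(0,\nu)$, where $\nu>0$. Put*

$$
c=\frac{2}{1-\delta}\cdot\frac{n}{|\mathcal B|}.
$$

*For every $\epsilon_{\rm train}>0$ there is a constant $C$, independent of $d$, $k$ and $\nu$, such that for all depths and widths,*

$$
1-\mathcal P\big(\mathcal L_{\rm gen}(W)<c\,\epsilon_{\rm train}\,\big|\,\mathcal L_{\rm train}(W)<\epsilon_{\rm train}\big)\le Ce^{-d/(8k)}\le \frac{8Ck}{d}.
$$

*Proof sketch (full proof in Appendix B).* Take the distance from one column to the line through the first column, and divide by the length of the first. A layer with $\ell$ rows multiplies this quantity by an independent copy of $\chi_{\ell-1}/\chi_\ell$, whose square root has mean at most $e^{-1/(8\ell)}$. Thus $W$ is nearly of rank one. For such matrices the RIP turns low training loss into low generalization loss. Rotational invariance keeps the probability of low training loss away from zero. ∎

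**Remark 1.** Theorem 2 of [1] has rate $O(1/d)$. It states that $c$ depends only on $\delta$, and it omits $\epsilon_{\rm train}$ from the parameters of the hidden constant. Appendix C shows that each of these two claims, read literally, is false. The proof in [1] obtains $c=2/(1-\delta)$ by working without the averaging factors $1/n$ and $1/|\mathcal B|$, and it uses a covering number that depends on $\epsilon_{\rm train}$. Theorem 2 therefore contains what that proof establishes. If $n\le mm'/2$, then $n\le|\mathcal B|$, and $c=2/(1-\delta)$ is valid for the averaged losses as well.

## 5 Limitations

The rate in Theorem 1 matches [1], but more is available by heavier methods: Celli and Peccati [7] obtain Gaussian approximation at rate $O(1/k)$ under regularity assumptions on $\sigma$. We retain the restrictions of [1] to odd activations in Theorem 1, and to linear activation and rank one in Theorem 2. The comparison with gradient descent in [1] also quotes a guarantee from [21]. That guarantee is part of neither theorem, and we do not revisit it.

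## 6 Conclusion

The opposite effects of width and depth on G&C can each be read from a single layer. A wide layer averages $k$ conditionally independent terms and keeps the Gram matrix nearly scalar. A linear Gaussian layer also aligns the columns at a rate of order $1/k$, and this accumulates once depth exceeds width. Following $r+1$ columns in place of two may help with ground truths of higher rank, whose rigorous treatment is left open in [1].

## References

[1] Y. Alexander, Y. Slutzky, Y. Ran-Milo, N. Cohen. Do neural networks need gradient descent to generalize? A theoretical study. NeurIPS, 2025. arXiv:2506.03931.

[2] F. Bassetti, V. De Palma. Gaussian equivalence for CNN with non-Gaussian weights. arXiv:2610.25928, 2026.

[3] A. Basteri, D. Trevisan. Quantitative Gaussian approximation of randomly initialized deep neural networks. *Machine Learning* 113, 2024.

[4] P. Billingsley. *Probability and Measure*, 3rd ed. Wiley, 1995.

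[5] P. Bougerol, J. Lacroix. *Products of Random Matrices with Applications to Schrödinger Operators*. Birkhäuser, 1985.

[6] L. Celli. Wide neural networks with general weights: convergence rate and explicit dependence on the hyper-parameters. arXiv:2601.21539, 2026.

[7] L. Celli, G. Peccati. Entropic bounds for conditionally Gaussian vectors and applications to neural networks. arXiv:2504.08335, 2025.

[8] P. Chiang et al. Loss landscapes are all you need: neural network generalization can be explained without the implicit bias of gradient descent. ICLR, 2023.

[9] A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. NeurIPS, 2016.

[10] S. Favaro, B. Hanin, D. Marinucci, I. Nourdin, G. Peccati. Quantitative CLTs in deep neural networks. *Probab. Theory Related Fields* 191, 2025.

[11] F. Giovagnini, S. Kotitsas, M. Romito. Universality in deep neural networks: an approach via the Lindeberg exchange principle. arXiv:2605.02771, 2026.

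[12] B. Hanin. Random neural networks in the infinite width limit as Gaussian processes. *Ann. Appl. Probab.* 33, 2023.

[13] B. Hanin, G. Paouris. Non-asymptotic results for singular values of Gaussian matrix products. *Geom. Funct. Anal.* 31, 2021.

[14] J. Lee et al. Deep neural networks as Gaussian processes. ICLR, 2018.

[15] A. Matthews, M. Rowland, J. Hron, R. Turner, Z. Ghahramani. Gaussian process behaviour in wide deep neural networks. arXiv:1804.11271, 2018.

[16] R. Neal. *Bayesian Learning for Neural Networks*. Springer, 1996.

[17] C. Newman. The distribution of Lyapunov exponents: exact results for random matrices. *Comm. Math. Phys.* 103, 1986.

[18] R. Novak et al. Bayesian deep convolutional networks with many channels are Gaussian processes. ICLR, 2019.

[19] A. Pakman, L. Kreimer, Y. Berchenko. Revisiting the volume hypothesis. arXiv:2606.31282, 2026.

[20] A. Peleg, M. Hein. Bias of stochastic gradient descent or the architecture: disentangling the effects of overparameterization of neural networks. ICML, 2024.

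[21] M. Soltanolkotabi, D. Stöger, C. Xie. Implicit balancing and regularization: generalization and convergence guarantees for overparameterized asymmetric matrix sensing. COLT, 2023.

## Appendix A: Proof of Theorem 1

Appendix A.1 treats one layer, Appendix A.2 runs the induction, and Appendix A.3 deduces the theorem. We use Lyapunov's theorem [4, Theorem 27.3] in the following form: sums of independent centered variables converge in law to $\mathcal N(0,s)$ if their variances tend to $s>0$ and the sum of the summands' fourth moments tends to zero.

If $\sigma(W_1)=0$ almost surely, then $W=0$ almost surely and the theorem is trivial. Assume otherwise. Then $\mathcal Q$ has variance $\nu>0$, and we let $\xi$ denote a variable with $\sqrt\nu\,\xi\sim\mathcal Q$.

Call a random quantity $Y$, indexed by $k$, *negligible* if $\mathbb E\min\{1,|Y|\}$ tends to zero and, when $\mathcal Q$ is Gaussian, is $O(k^{-1/2})$. Sums and bounded multiples of negligible quantities are negligible. By Jensen's inequality, $Y\ge0$ is negligible whenever some conditional expectation of $Y$ is.

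For $v>0$, the *defect* of a matrix $X\in\mathbb R^{k,m'}$ with rows $\mathbf x_1,\dots,\mathbf x_k$ is

$$
\Delta_v(X)=\|X^\top X-vI\|+\sum_{i=1}^k\|\mathbf x_i\|^4 .
$$

### A.1 A Small Defect Makes the Next Layer Nearly Gaussian

**Lemma 1.** *Fix $v>0$, $\ell\in\mathbb N$, and a polynomially bounded Borel function $f:\mathbb R^{\ell,m'}\to\mathbb R$ that is continuous almost everywhere. Let $\Xi\in\mathbb R^{\ell,k}$ consist of independent copies of $\xi$, and let $G\in\mathbb R^{\ell,m'}$ be standard Gaussian. For deterministic $X\in\mathbb R^{k,m'}$ put*

$$
D(X)=\mathbb E f(\Xi X)-\mathbb E f(\sqrt v\,G).
$$

*If $X$ is random and $\Delta_v(X)$ is negligible, then $D(X)$ is negligible.*

*Proof.* Take any sequence of deterministic matrices $X$, with any numbers of rows, along which $\Delta_v(X)\to0$. The rows of $\Xi X$ are independent copies of $\sum_i\xi_i\mathbf x_i$. Lyapunov's theorem, applied to each linear functional of this sum, shows that $\Xi X\to\sqrt v\,G$ in law.

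Every moment of $\Xi X$ stays bounded along the sequence. Indeed, the columns of $X$ stay bounded, and for a vector $\mathbf a$ and independent standard Gaussians $\zeta_i$,

$$
\mathbb E\Big(\sum_i a_i\xi_i\Big)^{2p}\le\mathbb E\xi^{2p}\cdot\mathbb E\Big(\sum_i a_i\zeta_i\Big)^{2p}=\mathbb E\xi^{2p}\cdot\mathbb E\zeta_1^{2p}\cdot\|\mathbf a\|^{2p}.
$$

To see the inequality, expand both powers. Only monomials with all exponents even contribute. Such a monomial has mean at most $\mathbb E\xi^{2p}$ in the $\xi_i$ by Hölder's inequality, and mean at least one in the $\zeta_i$.

Thus $f(\Xi X)$ converges in law to $f(\sqrt v\,G)$ and is bounded in $L^2$, so $D(X)\to0$. Since the sequence was arbitrary, for each $\eta>0$ we have $|D|\le\eta$ whenever $\Delta_v$ is small enough. Hence there is $C_\eta$ such that, for all $k$ and $X$,

$$
\min\{1,|D(X)|\}\le\eta+C_\eta\min\{1,\Delta_v(X)\}. \tag{1}
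$$

If $\xi$ is Gaussian, (1) also holds with $\eta=0$. For $\Sigma=X^\top X$ in the ball $\|\Sigma-vI\|\le v/2$, the matrix $\Xi X$ has density

$$
Y\mapsto\det(2\pi\Sigma)^{-\ell/2}\exp\big(-\tfrac12\operatorname{Tr}(Y\Sigma^{-1}Y^\top)\big).
$$

On that ball, its gradient in $\Sigma$ is at most a constant times $(1+\|Y\|^2)e^{-\|Y\|^2/(3v)}$, which is integrable against $|f|$. So $|D(X)|\le C\|\Sigma-vI\|$ on the ball. Outside it, $\Delta_v(X)>v/2$ and the bound is trivial.

Take expectations in (1). In general, let $k\to\infty$ and then $\eta\to0$. In the Gaussian case, use $\eta=0$. ∎

### A.2 Every Hidden Layer Has a Small Defect

Put $X_j=\sqrt{\nu/k}\,\sigma(Z_j)$. Then $Z_{j+1}=\Xi_{j+1}X_j$, where $\Xi_{j+1}=\sqrt{k/\nu}\,W_{j+1}$ consists of independent copies of $\xi$ and is independent of the earlier layers. With $\zeta\sim\mathcal N(0,1)$, define

$$
v_1=\nu\,\mathbb E\,\sigma\big(\sqrt{\nu/m'}\,\xi\big)^2,\qquad v_j=\nu\,\mathbb E\,\sigma\big(\sqrt{v_{j-1}}\,\zeta\big)^2\quad(j\ge2).
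$$

We have $v_1>0$ by assumption. Then every $v_j$ is positive, because $\sigma$ is continuous and non-constant.

**Lemma 2.** *For $1\le j\le d-1$, the defect $\Delta_{v_j}(X_j)$ is negligible.*

*Proof.* Let $\varphi(\mathbf z)=\nu\,\sigma(\mathbf z)\sigma(\mathbf z)^\top$. Since $\sigma$ is odd,

$$
\mathbb E\varphi(\mathbf z)=\nu\,\mathbb E\sigma(z_1)^2\cdot I\quad\text{whenever $\mathbf z$ has i.i.d. symmetric entries with finite moments.} \tag{2}
$$

In terms of the rows $\mathbf z_1,\dots,\mathbf z_k$ of $Z_j$,

$$
\Delta_{v_j}(X_j)=\Big\|\frac1k\sum_i\varphi(\mathbf z_i)-v_jI\Big\|+\frac1{k^2}\sum_i\|\varphi(\mathbf z_i)\|^2 .
$$

These rows are i.i.d. given $W_1,\dots,W_{j-1}$. Write $\mathbb E'$ for the corresponding conditional expectation, and put $M=\mathbb E'\|\varphi(\mathbf z_1)\|^2$. The variance formula for an average gives

$$
\mathbb E'\Delta_{v_j}(X_j)\le\|\mathbb E'\varphi(\mathbf z_1)-v_jI\|+\sqrt{\frac Mk}+\frac Mk
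\le\|\mathbb E'\varphi(\mathbf z_1)-v_jI\|+\frac{1+2M}{\sqrt k}.
$$

It suffices to show that the right side is negligible, and we do so by induction. For $j=1$, the first term vanishes by (2), and $M$ is a constant. For $j\ge2$, apply Lemma 1 to $X_{j-1}$ with $\ell=1$ and $v=v_{j-1}$. Taking $f$ to be each entry of $\varphi$ and using (2) shows that the first term is negligible. Taking $f=\|\varphi\|^2$ shows that $M$ is a constant plus a negligible quantity, so the second term is negligible too. ∎

### A.3 Completing the Proof

Let $\mu$ be the law of $\sqrt{v_{d-1}}\,G$, with $G\in\mathbb R^{m,m'}$ standard Gaussian. A convex open set $S$ has a boundary of measure zero. By Lemma 2, we may therefore apply Lemma 1 to $X_{d-1}$ with $\ell=m$ and $f=\mathbf 1_S$. Here $|D|\le1$, so

$$
|\mathcal P(W\in S)-\mu(S)|\le\mathbb E\min\{1,|D(X_{d-1})|\}.
$$

This tends to zero, and it is $O(k^{-1/2})$ in the Gaussian case.

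Apply this to $T=\{\mathcal L_{\rm train}<\epsilon_{\rm train}\}$, to $V=\{\mathcal L_{\rm gen}<\epsilon_{\rm gen}\}$, and to $T\cap V$. The two losses depend on projections of their argument onto orthogonal subspaces, so $\mu(T\cap V)=\mu(T)\mu(V)$. Also $\mu(T)>0$, since $T$ is open and contains $W^*$. Thus $(x,y,z)\mapsto x/y-z$ vanishes at $(\mu(T\cap V),\mu(T),\mu(V))$ and is Lipschitz nearby. Both assertions follow for large $k$. The difference in the theorem never exceeds one, so enlarging $C$ covers the remaining widths. ∎

## Appendix B: Proof of Theorem 2

Appendix B.1 shows that $W$ is nearly of rank one, and Appendix B.2 deduces the theorem. Normalization cancels all scale factors, so $W=U/\|U\|$, where $U=G_d\cdots G_1$ is a product of independent standard Gaussian matrices. Let $\mathcal M$ be the compact set of rank one matrices of norm one, and let $\rho=\operatorname{dist}(W,\mathcal M)$. Note that $m,k\ge2$.

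### B.1 The Columns Align

**Lemma 3.** $\mathbb E\sqrt\rho\le2m'e^{-d/(8k)}$.

*Proof.* For vectors $\mathbf x\ne0$ and $\mathbf y$, let $\mathbf y_\perp$ be the component of $\mathbf y$ orthogonal to $\mathbf x$, and put $\tau(\mathbf x,\mathbf y)=\|\mathbf y_\perp\|/\|\mathbf x\|$. Let $G$ be standard Gaussian with $\ell\ge2$ rows. Then $G\mathbf x$ and $G\mathbf y_\perp$ are independent isotropic Gaussian vectors. Moreover, $G\mathbf y$ and $G\mathbf y_\perp$ have the same component orthogonal to $G\mathbf x$. Conditioning on $G\mathbf x$ therefore gives

$$
\tau(G\mathbf x,G\mathbf y)\overset{\rm law}{=}\tau(\mathbf x,\mathbf y)\,\frac{\chi_{\ell-1}}{\chi_\ell},
$$

with independent chi variables. From $\mathbb E\chi_\ell^s=2^{s/2}\Gamma(\frac{\ell+s}2)/\Gamma(\frac\ell2)$ we get

$$
\theta_\ell:=\mathbb E\sqrt{\frac{\chi_{\ell-1}}{\chi_\ell}}=\frac{\Gamma(\frac\ell2-\frac14)^2}{\Gamma(\frac\ell2-\frac12)\,\Gamma(\frac\ell2)}\le e^{-1/(8\ell)} .
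$$

The inequality holds because $-\log\theta_\ell$ is a second difference of $\log\Gamma$ with step $\frac14$, and $(\log\Gamma)''(x)=\sum_{i\ge0}(x+i)^{-2}\ge1/x\ge2/\ell$ for $0<x\le\ell/2$. Conditioning layer by layer, we find that $\tau_i=\tau(U\mathbf e_1,U\mathbf e_i)$ satisfies

$$
\mathbb E\sqrt{\tau_i}=\theta_k^{\,d-1}\theta_m\le e^{-(d-1)/(8k)}\qquad(2\le i\le m').
$$

Project every column of $W$ onto the line through its first column, and call the resulting rank one matrix $R$. Since $\|U\|\ge\|U\mathbf e_1\|$, we have $\|W-R\|\le\sum_i\tau_i$. Rescaling $R$ to norm one moves it by $|1-\|R\||\le\|W-R\|$. Hence $\sqrt\rho\le\sqrt2\sum_i\sqrt{\tau_i}$. Take expectations and use $\sqrt2\,e^{1/(8k)}\le2$. ∎

### B.2 Completing the Proof

Let $b$ be the operator norm of $\mathcal A$, and let $t=\sqrt{n\epsilon_{\rm train}}$. The conditioning event is then $\|\mathcal A(W-W^*)\|<t$. Choose $\gamma>0$, independently of $d$ and $k$, so small that

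$$
2b\gamma\le t\qquad\text{and}\qquad\gamma+\frac{t+b\gamma}{\sqrt{1-\delta}}\le\frac{\sqrt2\,t}{\sqrt{1-\delta}} .
$$

By Lemma 3 and Markov's inequality, $q:=\mathcal P(\rho\ge\gamma)\le2m'\gamma^{-1/2}e^{-d/(8k)}$. Let $Y$ be a point of $\mathcal M$ nearest to $W$.

Suppose that $\rho<\gamma$ and $\|\mathcal A(W-W^*)\|<t$. The RIP applies to $Y-W^*$, so

$$
\|W-W^*\|<\gamma+\frac{\|\mathcal A(Y-W^*)\|}{\sqrt{1-\delta}}\le\gamma+\frac{t+b\gamma}{\sqrt{1-\delta}}\le\frac{\sqrt2\,t}{\sqrt{1-\delta}} .
$$

Then $\mathcal L_{\rm gen}(W)\le\|W-W^*\|^2/|\mathcal B|<c\,\epsilon_{\rm train}$. Thus fitting the data while failing to generalize has prior probability at most $q$.

Next, let $O$ and $O'$ be Haar orthogonal matrices, independent of each other and of $W$. Then $OWO'$ has the law of $W$. Given $W$, the matrix $OYO'$ has the law of $\mathbf u\mathbf w^\top$ for independent uniform unit vectors $\mathbf u,\mathbf w$, and it lies at distance $\rho$ from $OWO'$. Consequently

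$$
\mathcal P(\|W-W^*\|<2\gamma)\ge(1-q)\,p,\qquad p:=\Pr(\|\mathbf u\mathbf w^\top-W^*\|<\gamma)>0, \tag{3}
$$

where $p$ depends only on $\gamma$, $m$ and $m'$. Since $2b\gamma\le t$, the conditioning event also has probability at least $(1-q)p$.

If $q\le\frac12$, the posterior probability of failure is therefore at most $2q/p$. If $q>\frac12$, the same bound is trivial. The theorem follows with $C=4m'/(p\sqrt\gamma)$. ∎

## Appendix C: Necessity of the Corrections in Remark 1

**Proposition 1.** *For each even $m=m'\ge8$ there is an instance of the setting of Theorem 2, with $\delta=\frac12$ and $k=3m$, such that the following hold for every $c>0$.*

*(i) If $m$ is large enough in terms of $c$, then for some $\epsilon_{\rm train}>0$, the posterior probability of $\mathcal L_{\rm gen}(W)\ge c\,\epsilon_{\rm train}$ does not tend to zero as $d\to\infty$.*

*(ii) For every $m$ and $d$, that probability tends to one as $\epsilon_{\rm train}\to0$.*

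By (i), $c$ cannot depend on $\delta$ alone. By (ii), no bound that vanishes with depth can be uniform in $\epsilon_{\rm train}$.

*Proof.* Let $W^*=\mathbf e_1\mathbf e_1^\top$, and let $\mathcal B$ consist of $\sqrt{2/m}\operatorname{diag}(I_{m/2},0)$ and $\sqrt{2/m}\operatorname{diag}(0,I_{m/2})$. Take $A_1,\dots,A_n$ to be an orthonormal basis of $\mathcal B^\perp$, so that $n=m^2-2$. If $X$ has rank at most two, so does each diagonal block $X'$, and hence $(\operatorname{Tr}X')^2\le2\|X'\|^2$. It follows that $\sum_{B\in\mathcal B}\langle B,X\rangle^2\le\frac4m\|X\|^2$, which gives the RIP with $\delta=\frac12$.

*(i)* Take $\epsilon_{\rm train}=5/n$. Every matrix of norm one has training loss at most $4/n$, so the posterior equals the prior. For large $m$,

$$
\mathcal L_{\rm gen}(-W^*)=\frac4m>\frac{5c}{m^2-2}=c\,\epsilon_{\rm train}.
$$

The inequality $\mathcal L_{\rm gen}>c\,\epsilon_{\rm train}$ persists on a ball of some radius $2\gamma$ about $-W^*$. The argument for (3) applies to any $\gamma>0$ and any center in $\mathcal M$. So this ball has probability at least $(1-q)p$, which tends to $p>0$ as $d\to\infty$.

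*(ii)* Let $H=G_{d-1}\cdots G_1$ and $\Sigma=H^\top H$. Given $H$, the rows of $U$ are independent with law $\mathcal N(0,\Sigma)$. Integrating out the radius shows that $W$ has a density on the unit sphere proportional to

$$
X\mapsto\mathbb E\Big[(\det\Sigma)^{-m/2}\big(\operatorname{Tr}(X\Sigma^{-1}X^\top)\big)^{-m^2/2}\Big].
$$

This lies between $\mathbb E[(\det\Sigma)^{-m/2}\lambda_{\min}(\Sigma)^{m^2/2}]>0$ and $\mathbb E[(\det\Sigma)^{-m/2}\lambda_{\max}(\Sigma)^{m^2/2}]$. The upper bound is finite by Cauchy–Schwarz. Indeed, $\lambda_{\max}(\Sigma)$ has all moments. Gram–Schmidt at each layer expresses $\det\Sigma$ as a product of independent chi-square variables, each with at least $k-m+1>2m$ degrees of freedom, so $\mathbb E(\det\Sigma)^{-m}<\infty$. Thus the law of $W$ is within constant factors of the uniform law on the sphere.

For a uniform point on this sphere, its image under $\mathcal A$ drops two orthonormal coordinates and is therefore uniform in the unit ball of $\mathbb R^n$. Since $\|\mathcal A(W^*)\|^2=1-2/m<1$, the event $\mathcal L_{\rm train}<\epsilon$ has uniform probability $(n\epsilon)^{n/2}$ for small $\epsilon$. If in addition $\mathcal L_{\rm gen}<c\epsilon$, then $\|W-W^*\|^2<(n+2c)\epsilon$. This describes a cap in a sphere of dimension $n+1$, whose probability is $O(\epsilon^{(n+1)/2})$. The posterior probability of $\mathcal L_{\rm gen}<c\epsilon$ is therefore $O(\sqrt\epsilon)$, which tends to zero. ∎
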